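# Curvature Accelerates the Local Convergence of Primal–Dual Splitting in Gaussian Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Near a non-degenerate solution of a partly smooth problem, Primal–Dual (PD) splitting is governed by a linear iteration. Its rate $\rho$ is known in closed form for polyhedral regularizers. We ask what the curvature of other regularizers does to $\rho$, for equality-constrained recovery in $\mathbb R^n$ from $m$ Gaussian measurements, with an active manifold of dimension $d$. When the Riemannian Hessian is deterministic and has a bounded limiting spectrum without outliers, we determine the limit of $\rho$ as $d,m,n$ grow proportionally. If $d/m$ and $m/n$ then tend to zero, optimal step-sizes give $1-\rho^2\sim m/n$ for the $\ell_1$-norm. For the $\ell_{1,2}$-norm with active blocks of size $p\ge2$ and equal norm, they give $1-\rho^2\sim m/n+\Phi_p\sqrt{d/n}$, with an explicit $\Phi_p>0$. For the nuclear norm of $N\times N$ matrices of rank $r\ll N$, with $m$ a large constant multiple of $rN$, tuned steps give $1-\rho\asymp\sqrt{r/N}$, where the polyhedral formula gives $O(r/N)$. This last result assumes a well-conditioned solution and a fixed margin of non-degeneracy.**

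## I. Introduction

Let $R$ be a finite convex function on $\mathbb R^n$ and $L\in\mathbb R^{m\times n}$. We study the recovery problem

$$\min_{x\in\mathbb R^n}R(x)\quad\text{subject to}\quad Lx=b,\tag{1}$$

solved by the PD method [3] with extrapolation parameter $\theta=1$,

$$\left\lfloor\begin{aligned}x_{k+1}&=\mathrm{prox}_{\tau R}(x_k-\tau L^*v_k),\\ v_{k+1}&=v_k+\sigma\big(L(2x_{k+1}-x_k)-b\big).\end{aligned}\right.\tag{2}$$

We take $\sigma\tau\|L\|^2<1$ and assume that a saddle point exists. Then $z_k=(x_k,v_k)$ converges to a saddle point $z^\star=(x^\star,v^\star)$.

Liang, Fadili and Peyré [1], [2] showed that (2) linearizes around $z^\star$ when $R$ is partly smooth and $z^\star$ is non-degenerate. For polyhedral $R$ they expressed the rate through one singular value of a restriction of $L$. That rate depends on the steps only through the product $\sigma\tau$. Their Gaussian experiments also include the $\ell_{1,2}$ and nuclear norms, for which the rate is left as the spectral radius of a non-normal matrix containing a Riemannian Hessian. *Does this curvature slow PD down or speed it up, and by how much?*

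We show that it speeds PD up when the ratio $\tau/\sigma$ is chosen well. For very sparse or very low-rank signals, the local number of iterations per digit of accuracy drops to roughly its square root. Neither the problem nor the algorithm is modified.

The closest earlier result is that of Demanet and Zhang [5], who accelerate Douglas–Rachford splitting for basis pursuit by adding a multiple of $\|x\|^2$. Their Hessian is scalar, so the iteration splits into $2\times2$ blocks. The Hessians of the norms above are singular and do not commute with the restricted Gram matrix, so this reduction is unavailable.

For ADMM with isotropic total variation, Gil Torres, Jacobs and Zhang [6] bound the rate by the polyhedral expression *plus* a curvature term. Local linear convergence of PD on semidefinite and conic programs is proved in [7], [8], and restarts give acceleration by changing the algorithm [8], [9]. We know of no earlier evaluation of the limiting rate, or of the optimal ratio $\tau/\sigma$, for a non-polyhedral norm.

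## II. Partial Smoothness and the Local Rate

Let $R$ be partly smooth [4] at $x^\star$ relative to a manifold $\mathcal M$, with tangent space $T$ of dimension $d\ge1$. We assume

$$-L^*v^\star\in\mathrm{ri}\,\partial R(x^\star),\qquad A\stackrel{\rm def}{=}L|_T\ \text{ is injective}.\tag{3}$$

By *curvature* we mean the Riemannian Hessian $H\succeq0$ of $R+\langle L^*v^\star,\cdot\rangle$ on $\mathcal M$ at $x^\star$. Put $W=(\mathrm{Id}+\tau H)^{-1}$. By [2, Theorem 3.3 and Proposition 3.6], $x_k\in\mathcal M$ for large $k$, and

$$z_{k+1}-z^\star=M(z_k-z^\star)+o(\|z_k-z^\star\|),\qquad M=\begin{bmatrix}W&-\tau WA^*\\ \sigma A(2W-\mathrm{Id})&\mathrm{Id}-2\sigma\tau AWA^*\end{bmatrix}.\tag{4}$$

Here $M$ acts on $T\times\mathbb R^m$. We extend it by zero on $T^\perp$, since the normal component of $x_k-x^\star$ is of second order.

Let $\Gamma=\sigma\tau A^*A$, with extreme eigenvalues $0<\gamma_-\le\gamma_+<1$. Define

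$$Q(\lambda)=(\lambda-1)\big(\lambda(\mathrm{Id}+\tau H)-\mathrm{Id}\big)+(2\lambda-1)\Gamma,\qquad \rho=\max\{|\lambda|:\det Q(\lambda)=0\}.\tag{5}$$

**Proposition II.1.** *Under (3), the limit $M^\infty=\lim_kM^k$ exists, $\rho<1$ is the spectral radius of $M-M^\infty$, and $\|z_k-z^\star\|=O(\tilde\rho^{\,k})$ for every $\tilde\rho>\rho$. If $H=0$, then $\rho^2=1-\gamma_-$. For every $H$,*

$$1-\rho\le\sqrt{\gamma_+/(1-\gamma_+)}.\tag{6}$$

Thus $\rho$ is the local rate of [1], and the case $H=0$ is the polyhedral formula of [2]. All proofs are in the Appendix.

Curvature does not act directly on $T_0=\ker H$. The next theorem shows that it still helps, provided that $\Gamma$ couples $T_0$ to its orthogonal complement $T_1$ in $T$. This is a finite-dimensional instance of hypocoercivity [10].

**Theorem II.2 (Curvature improves the rate).** *Assume (3) and $T_0,T_1\ne\{0\}$. Suppose that the non-zero eigenvalues of $\tau H$ lie in $[h_-,h_+]$, with $h_->0$, $h_+^2\le\gamma_-$ and $\gamma_+\le1/2$. Let*

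$$\beta=\min\{\|P_{T_1}\Gamma x\|:x\in T_0,\ \|x\|=1\}.$$

*Then*

$$\rho^2\le\frac{1-\gamma_-}{1+h_*},\qquad h_*=\frac{\beta^2}{2\gamma_+h_++8(\gamma_+-\gamma_-)^2/h_-}.$$

## III. The Local Rate under Gaussian Measurements

From now on $x^\star$ is fixed, $L$ has independent standard Gaussian entries, and $b=Lx^\star$. The results concern the number $\rho$ defined by (5), which is the local rate at any limit satisfying (3).

Fix $\alpha\in\,]0,1[$, $\varepsilon>0$ and a compactly supported probability measure $\nu$ on $[0,\infty[$. For $\lambda,\omega\in\mathbb C$, put

$$D_h=(\lambda-1)\big((1+h)\lambda-1\big),\qquad c=\varepsilon^2(2\lambda-1),\qquad \varphi_h=\frac{c\,\omega}{D_h+c\,\omega}.$$

**Definition III.1.** The point $\lambda$ is *regular* if there is $\omega$ such that $D_h+c\omega\ne0$ for all $h\in\mathrm{supp}\,\nu$ and

$$\omega+\alpha\int\varphi_h\,d\nu(h)=1,\qquad \kappa\stackrel{\rm def}{=}\alpha\int|\varphi_h|^2\,d\nu(h)<1.\tag{7}$$

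We write $\rho_\infty(\alpha,\varepsilon,\nu)$ for the supremum of $|\lambda|$ over non-regular points, with $\sup\emptyset=0$.

Every large $\lambda$ is regular, by the contraction principle on the disc $|\omega-1|\le1$. Hence $\rho_\infty$ is finite.

**Theorem III.2 (Limit of the local rate).** *Let $d,m\to\infty$ with $d/m\to\alpha$ and $\sigma\tau=\varepsilon^2/m$. Suppose that $\tau H$ is deterministic, that its empirical spectral measure tends to $\nu$, and that the largest distance from its eigenvalues to $\mathrm{supp}\,\nu$ tends to zero. Then $\rho\to\rho_\infty(\alpha,\varepsilon,\nu)$ in probability.*

The limit can be evaluated when $\alpha$ and $\varepsilon$ are small. If $\nu(\{0\})>0$, define $y_\nu>0$ and $\Phi(\nu)$ by

$$\int\frac{d\nu(u)}{(u+y_\nu)^2}=1,\qquad \Phi(\nu)=\int\frac{u\,d\nu(u)}{(u+y_\nu)^2}.\tag{8}$$

**Theorem III.3 (The gain due to curvature).** *Suppose that $\nu(\{0\})>0$. Let $\delta=\varepsilon\sqrt\alpha$, and let $\nu^\delta$ be the image of $\nu$ under $u\mapsto\delta u$. As $(\alpha,\varepsilon)\to(0,0)$,*

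$$1-\rho_\infty(\alpha,\varepsilon,\nu^\delta)^2=\varepsilon^2+\delta\big(\Phi(\nu)+o(1)\big).\tag{9}$$

*For each $\nu_0>0$, the inequality "$\le$" in (9) holds uniformly over all $\nu$ with $\nu(\{0\})\ge\nu_0$.*

The term $\varepsilon^2=\sigma\tau m$ is the polyhedral contribution. The curvature term is of order $\sqrt{\sigma\tau d}$, so it is of first order in the step-sizes rather than second.

A similar spectral gap was found in the physics of open quantum systems, for a Wigner matrix with an anti-Hermitian perturbation of proportional rank [11]. The curve and the conformal map behind (8) also appear in the Brown measure computed by Hall and Ho [12]. A limiting eigenvalue distribution does not control a spectral radius, and our proofs do not use these results.

For the nuclear norm, $H$ depends on $v^\star$ and hence on $L$. The following bounds allow such dependence. Below, $C$ is an absolute constant.

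**Theorem III.4 (Finite dimensions).** *Fix a subspace $T_0\subset T$ with $1\le\dim T_0\le d/3$, and let $16d\le m\le n/16$. With probability at least $1-Ce^{-d/200}$, the following hold simultaneously for all $H\succeq0$ and all steps with $\sigma\tau\|L\|^2<1$.*

1) *One has $1-\rho\le C\sqrt{m/n}$. If $H=0$, then $1-\rho\le Cm/n$.*

2) *Suppose that $\ker H=T_0$ and that the non-zero eigenvalues of $H$ lie in $[\bar h/\chi,\bar h]$. If $\tau=\sqrt{d/n}\,/\,\bar h$ and $\sigma\tau\|L\|^2\ge1/2$, then*

$$1-\rho\ge\frac1{C\chi}\sqrt{\frac dn}.$$

## IV. Examples

### A. The $\ell_{1,2}$-norm

Let the blocks have size $p\ge2$. On an active block of norm $a$, the Hessian has one zero eigenvalue and $p-1$ eigenvalues equal to $1/a$. It does not depend on $v^\star$. Let $w>0$ solve $w^3+2w=\sqrt{p-1}$, and put

$$\Phi_p=\frac{w^2\sqrt{1+w^2}}{\sqrt p},\qquad t_p=\frac{(1+w^2)^{3/2}}{\sqrt p}.$$

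**Corollary IV.1.** *Suppose that all active blocks have norm $a$. Let $n\to\infty$ with $m/n\to\mu>0$ and $d/m\to\alpha\in\,]0,1[$. Fix $\tau>0$ and $0<\varepsilon<\sqrt\mu/(1+\sqrt\mu)$, and take $\sigma=\varepsilon^2/(\tau m)$. Then $\rho$ tends in probability to a constant $\rho_\infty$. As $(\alpha,\mu)\to(0,0)$,*

$$\sup_{\tau,\varepsilon}\,(1-\rho_\infty^2)=(1+o(1))\big(\mu+\Phi_p\sqrt{\alpha\mu}\big).$$

*This value is achieved asymptotically by $\varepsilon\sim\sqrt\mu$ and $\tau=t_p\,a\,\varepsilon\sqrt\alpha$. For the $\ell_1$-norm, the supremum is $(1+o(1))\mu$.*

The bound on $\varepsilon$ is the limiting form of $\sigma\tau\|L\|^2<1$. The constants take the following values.

| $p$ | 2 | 3 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $\Phi_p$ | 0.160 | 0.242 | 0.296 | 0.447 | 1 |
| $t_p$ | 0.936 | 0.915 | 0.905 | 0.894 | 1 |

The best primal step is therefore close to $a\sqrt{d/n}$ for every block size. At the usual sampling level $m\asymp d\log(n/d)$, the gain over $\ell_1$ at equal $(d,m,n)$ is of order $\sqrt{n/d}/\log(n/d)$.

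With a large enough constant in that sampling level, saddle points satisfying (3) exist with high probability. Indeed, by the Gaussian width method [17], $\ker L$ meets $\{u:R'(x^\star;u)\le0\}$ only at $0$. Hence $0$ is interior to the projection of $\partial R(x^\star)$ on $\ker L$, and so $\mathrm{ri}\,\partial R(x^\star)$ meets the range of $L^*$.

### B. The nuclear norm

Let $x^\star$ be an $N\times N$ matrix with non-zero singular values $s_1\ge\dots\ge s_r$. Then $n=N^2$ and $d=r(2N-r)$. In the singular bases of $x^\star$, every saddle point has $-L^*v^\star=\mathrm{diag}(\mathrm{Id}_r,Y_\perp)$ with $\|Y_\perp\|\le1$.

**Corollary IV.2.** *Let $16d\le m\le n/16$, $\tau=\frac{s_r}2\sqrt{d/n}$ and $1/2\le\sigma\tau\|L\|^2<1$. With probability at least $1-Ce^{-d/200}$, every saddle point $(x^\star,v^\star)$ with $\|Y_\perp\|<1$ satisfies*

$$\frac{1-\|Y_\perp\|}{C}\,\frac{s_r}{s_1}\sqrt{\frac rN}\ \le\ 1-\rho\ \le\ C\,\frac{\sqrt m}{N}.$$

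*The upper bound holds for all admissible steps.*

Suppose that $m\asymp rN$, that $s_1/s_r$ is bounded, and that $\|Y_\perp\|$ stays away from $1$. Then $1-\rho\asymp\sqrt{r/N}$, and no choice of steps improves this order. Dropping $H$ would give $O(r/N)$. Such saddle points exist: the least-squares certificate [18] has $\|Y_\perp\|^2\le(4+o(1))rN/(m-d)<1/4$ with probability tending to one as $N\to\infty$.

All these results are local. As in [1], non-degeneracy of the limit is assumed, and optimality refers to the spectral rate $\rho$. We do not bound the identification time, which also depends on $\tau/\sigma$.

## Appendix: Proofs

### A. Proof of Proposition II.1

A Schur complement gives, on $T\times\mathbb R^m$,

$$\det(\lambda-M)=\det W\cdot(\lambda-1)^{m-d}\det Q(\lambda).$$

Since $Q(1)=\Gamma$ is invertible, the eigenvalue $1$ has multiplicity $m-d$. It is semisimple, with eigenspace $\{0\}\times\ker A^*$.

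Suppose that $Q(\lambda)x=0$ for a complex unit vector $x$. Put $h=\langle x,\tau Hx\rangle\ge0$ and $\gamma=\langle x,\Gamma x\rangle\in\,]0,1[$. Then $\lambda$ is a root of

$$P(t)=(1+h)t^2-(2+h-2\gamma)t+1-\gamma.\tag{10}$$

We have $P(\pm1)>0$, and the product of the roots lies in $]0,1[$. Hence $|\lambda|<1$, which proves the claims on $M$. If $H=0$, each eigenvalue $\gamma$ of $\Gamma$ gives two conjugate roots with $|\lambda|^2=1-\gamma$.

The $2d$ roots of $\det Q$ satisfy

$$\prod_j|1-1/\lambda_j|=\frac{\det Q(1)}{\det Q(0)}=\frac{\det\Gamma}{\det(\mathrm{Id}-\Gamma)}.$$

So some root has $1/|\lambda|-1\le\sqrt{\gamma_+/(1-\gamma_+)}$, which gives (6).

Finally, $L^*$ maps $\ker A^*$ into $T^\perp$, the subspace parallel to $\partial R(x^\star)$. By (3), $\bar z_k=z^\star+M^\infty(z_k-z^\star)$ is therefore a saddle point for large $k$. The iterates are Fejér monotone in a fixed Euclidean norm [2, Section 3.1], so $\|z^\star-\bar z_k\|=O(\|z_k-\bar z_k\|)$. With $e_k=z_k-\bar z_k$, this gives $\|z_k-z^\star\|=O(\|e_k\|)$. Then (4) yields $e_{k+1}=(M-M^\infty)e_k+o(\|e_k\|)$, and the rate follows. ∎

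### B. Proof of Theorem II.2

Take $\lambda,x,h,\gamma$ as in (10). The discriminant of $P$ is $h^2-4\gamma(1-\gamma)<0$. Evaluating $P(t)=(1+h)|t-\lambda|^2$ at $t=0,1,\frac12$ gives

$$|\lambda|^2=\frac{1-\gamma}{1+h},\qquad|\lambda-1|^2=\frac\gamma{1+h},\qquad|2\lambda-1|^2=\frac{1-h}{1+h}.$$

It suffices to show that $h\ge h_*$. Subtracting $P(\lambda)x=0$ from $Q(\lambda)x=0$ gives

$$(2\lambda-1)(\Gamma-\gamma)x=-\lambda(\lambda-1)(\tau H-h)x.$$

Since $h^2\le\gamma$ and $\|(\tau H-h)x\|^2\le\|\tau Hx\|^2\le h_+h$, we get

$$\|(\Gamma-\gamma)x\|^2\le\frac{\gamma(1-\gamma)}{1-h^2}\,h_+h\le\gamma_+h_+h.$$

Write $x=x_0+x_1$ along $T_0\oplus T_1$, and let $\Delta=\gamma_+-\gamma_-\ge\beta$. Then $\|x_1\|^2\le h/h_-$. Projecting on $T_1$,

$$\|(\Gamma-\gamma)x\|\ge\beta\|x_0\|-\Delta\|x_1\|\ge\beta-2\Delta\sqrt{h/h_-}.$$

The last two displays give $\beta^2\le h\,(2\gamma_+h_++8\Delta^2/h_-)$. ∎

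### C. Proof of Theorem III.2

By rotation invariance, take $\tau H=\mathrm{diag}(h_i)$. Put $Z=A/\sqrt m$, $G=Z^\top Z$ and $D=\mathrm{diag}(D_{h_i})$, so that $Q=D+cG$. Write $U=Q^{-1}$, a complex symmetric matrix. "With high probability" (w.h.p.) means with probability tending to one. We have $\|Z\|\le3$ w.h.p. In this proof, constants may depend on the fixed parameters but not on $d$.

We use two known results.

**(F1)** [13, Theorem 2.1]. Let $X=X_0+\sum_ag_aX_a$ be self-adjoint of size $k$, with $g_a$ independent standard Gaussians. Obtain $X_{\rm free}$ by replacing the $g_a$ with a free semicircular family. Let $\sigma_X^2=\|\sum_aX_a^2\|$, and let $v_X^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, the spectrum of $X$ lies within distance $C(\sqrt{v_X\sigma_X}\log^{3/4}k+v_Xt)$ of the spectrum of $X_{\rm free}$.

**(F2)** Meyer's inequality [15, Section 1.5], rescaled to variance $1/m$. For a bounded Lipschitz vector field $f$ of $Z$,

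$$\big\|\langle Z,f\rangle-\tfrac1m\mathrm{div}f\big\|_{L^4}\le C\big(m^{-1/2}\sup\|f\|_F+m^{-1}\sup\|\nabla f\|_{\rm HS}\big).$$

**Step 1: the upper bound.** Fix a regular $\lambda$ and a corresponding $\omega$. By (7) and Cauchy–Schwarz, $|\omega-1|\le\sqrt\alpha$, so $\omega\neq0$. The matrix $U$ is the upper left block of the inverse of

$$K=\begin{bmatrix}D&\sqrt c\,Z^\top\\ \sqrt c\,Z&-\mathrm{Id}\end{bmatrix}=K_0+\sqrt c\sum_ag_aE_a.$$

Here $K_0=\mathrm{diag}(D,-\mathrm{Id})$, and each $E_a$ is symmetric with two non-zero entries, both equal to $m^{-1/2}$.

We factor the free model on Fock space, in the spirit of [14]. Realize the semicircular family as $\ell_a+\ell_a^*$, where the $\ell_a$ are isometries with orthogonal ranges. With $\Lambda=\sum_aE_a\otimes\ell_a$, we have $K_{\rm free}=K_0+\sqrt c(\Lambda+\Lambda^*)$. For $X=\mathrm{diag}(X_1,X_2)$,

$$\Lambda^*X\Lambda=\eta(X)\stackrel{\rm def}{=}\mathrm{diag}\big(\tfrac1m\mathrm{tr}X_2\cdot\mathrm{Id}_d,\ \tfrac1m\mathrm{tr}X_1\cdot\mathrm{Id}_m\big).$$

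Let $J=\mathrm{diag}((D+c\omega)^{-1},-\omega\,\mathrm{Id})$. Both $J$ and $J^{-1}$ are bounded for large $d$, and (7) gives $J^{-1}+c\,\eta(J)=K_0+o(1)$. Therefore

$$K_{\rm free}=(1+\sqrt c\,\Lambda^*J)\,J^{-1}\,(1+\sqrt c\,J\Lambda)+o(1).$$

Moreover,

$$\|(\sqrt c\,J\Lambda)^2\|^2=|c|^2\,\|\eta(J^*\eta(J^*J)J)\|=\frac{|c\omega|^2}m\sum_i|D_{h_i}+c\omega|^{-2}\longrightarrow\kappa<1.$$

The same holds for $\sqrt c\,\Lambda^*J$, by taking adjoints. Neumann series now show that $K_{\rm free}^{-1}$ is bounded uniformly for large $d$. Apply (F1) to the Hermitian dilation of $K$, for which $\sigma_X=O(1)$ and $v_X=O(m^{-1/2})$. We obtain $\|U(\lambda)\|\le C(\lambda)$ w.h.p.

On $\{\|Z\|\le3\}$, the matrix $Q$ is uniformly Lipschitz in $\lambda$ on bounded sets, and $\|U\|\le1$ for large $|\lambda|$. By compactness, for every $r_+>\rho_\infty$,

$$\sup_{|\lambda|\ge r_+}\|U(\lambda)\|\le C(r_+)\quad\text{w.h.p.}\tag{11}$$

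In particular, $\rho<r_+$ w.h.p. It remains to prove that $\mathbb P(\rho<r_1)\to0$ for each $0<r_1<\rho_\infty$.

**Step 2: a small spectral radius forces a small inverse.** Fix $\lambda\ne\frac12$. Then $Q$ and its principal submatrices are almost surely invertible, because their determinants are non-zero polynomials in $Z$.

Given a real unit vector $u$, rotate it to the first basis vector. This changes the deterministic matrix $D$ but not the law of $Z$. The Schur complement formula gives

$$(u^\top Uu)^{-1}=cX/m+X'.$$

Here $X/m$ is the squared distance from the first column of $Z$ to the span of the others. The variable $X'$ depends only on the other columns and on the projection of the first column onto their span. Thus $X\sim\chi^2_{m-d+1}$ is independent of $X'$, and its density is at most $1/2$. Hence

$$\mathbb P(|u^\top Uu|>t)\le m/(|c|t).$$

By polarization and summation over the entries, $\mathbb E\|U\|^{1/2}\le Cd^3|c|^{-1/2}$. The function $|c|^{-1/2}$ is locally integrable in the plane. So the integral of $\|U\|^{1/2}$ over $|\lambda|\le2\rho_\infty$ is at most $d^4$ w.h.p.

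Fix $r_2\in\,]r_1,\rho_\infty[$. If $\rho<r_1$, then $U$ is holomorphic on $|\lambda|>r_1$, so $\log\|U\|$ and $\|U\|^{1/2}$ are subharmonic there. The integral bound then gives $\|U\|\le d^9$ on $|\lambda|=r_2$ for large $d$.

Choose $r_2<r_3<\rho_\infty<r_+$ such that $9\log(r_+/r_3)/\log(r_+/r_2)<1/100$. Apply the three-circles inequality between $r_2$ and $r_+$, using (11). Outside an event of vanishing probability, $\rho<r_1$ then implies the event

$$\mathcal E=\Big\{\|Z\|\le3,\ \sup_{|\lambda|\ge r_3}\|U(\lambda)\|\le B\Big\},\qquad B=d^{1/100}.$$

**Step 3: approximate equations on $\mathcal E$.** Let $\Omega=\{r_3<|\lambda|<r_4\}$. We take $r_4>\rho_\infty$ so large that $|D_h|>4|c|$ near the outer circle, for all $h\ge0$. Let $\lambda,\lambda'\in\Omega$, with primes denoting evaluation at $\lambda'$. Define $\omega_d=1-\frac cm\mathrm{tr}(GU)$ and

$$\begin{aligned}\epsilon_i&=(GU)_{ii}-\omega_dU_{ii},\\ \tilde\epsilon_i&=(GUU')_{ii}-\omega_d(UU')_{ii}+\tfrac{c'}m\mathrm{tr}(GUU')\,U'_{ii}.\end{aligned}\tag{12}$$

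Let $e_i$ be the basis vectors and $\zeta_j^\top$ the rows of $Z$. Then

$$\partial U/\partial Z_{ji}=-cU(e_i\zeta_j^\top+\zeta_je_i^\top)U.$$

Take $f=ZFe_ie_i^\top$. For $F=U$ and $F=UU'$, the quantity $\langle Z,f\rangle-\frac1m\mathrm{div}f$ equals, respectively,

$$\epsilon_i+\tfrac cm(UGU)_{ii}\qquad\text{and}\qquad\tilde\epsilon_i+\tfrac cm(UGUU')_{ii}+\tfrac{c'}m(U'UGU')_{ii}.$$

On $\mathcal E$, the extra terms are $O(B^3/m)$.

Multiply $f$ by an $O(B)$-Lipschitz cutoff with the following properties. It equals $1$ when $\|Z\|\le4$ and the least singular values of $Q$ and $Q'$ are at least $1/(2B)$. It vanishes unless $\|Z\|\le5$ and both values are at least $1/(3B)$.

The resulting field has size $O(B^2)$ and Lipschitz constant $O(B^3)$. It has only $m$ non-zero components, so its derivative has Hilbert–Schmidt norm $O(\sqrt m\,B^3)$. By (F2),

$$\mathbb E\big[1_{\mathcal E}(|\epsilon_i|^4+|\tilde\epsilon_i|^4)\big]\le CB^{12}/m^2.$$

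Sum over $i$ and integrate over $\Omega^2$. By Markov's inequality, the resulting random integral is at most $d^{-1/2}$ w.h.p. On $\mathcal E$ the errors are holomorphic in $(\lambda,\lambda')$. The sub-mean inequality therefore bounds all of them by $O(e)$, where $e=d^{-1/8}$, uniformly in $i$ and on compact subsets of $\Omega^2$.

**Step 4: the contradiction.** Suppose that $\mathbb P(\rho<r_1)\not\to0$. Along a subsequence, choose realizations in $\mathcal E$ that satisfy these error bounds. Take $\lambda'=\bar\lambda$, so that $U'=U^*$. Set

$$t=\tfrac1m\mathrm{tr}\,U,\quad S=\tfrac1m\sum_i|U_{ii}|^2,\quad X=\tfrac1m\mathrm{tr}(UU^*),\quad Y=\tfrac1m\mathrm{tr}(GUU^*)\ge0.$$

Inserting (12) into $QU=\mathrm{Id}$ and $QUU^*=U^*$ gives

$$(D_{h_i}+c\omega_d)U_{ii}=1+O(e),\tag{13}$$

$$(D_{h_i}+c\omega_d)(UU^*)_{ii}=(1+|c|^2Y)\overline{U_{ii}}+O(e).$$

Multiplying the second relation by $U_{ii}$ and summing gives $X=(1+|c|^2Y)S+O(eB^2)$. Summing (12) directly gives

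$$\omega_d(1+ct)=1+O(e),\qquad Y(1+\overline{ct})=\omega_dX+O(e).\tag{14}$$

Since $\omega_d=O(B)$, it follows that $Y=|\omega_d|^2X+O(eB^2)$. With $\kappa_d=|c\omega_d|^2S$, we obtain

$$|c|^2Y=\kappa_d\,(1+|c|^2Y)+O(eB^4).$$

As $Y\ge0$ and $eB^4\to0$, we have $\kappa_d\le1+o(1)$. By (14) and Cauchy–Schwarz, $|\omega_d-1|\le\sqrt\alpha+o(1)$. By Montel's theorem, a subsequence of $\omega_d$ converges locally uniformly on $\Omega$ to a holomorphic function $\omega$.

Every $h\in\mathrm{supp}\,\nu$ is a limit of eigenvalues $h_i$. By (13) and Hurwitz's theorem, $D_h+c\omega$ is either zero-free on $\Omega$ or identically zero. The choice of $r_4$ excludes the second case.

We can now pass to the limit in (13) and (14). This gives the equation in (7), with $\kappa\le1$ on $\Omega$. The function $\kappa$ is subharmonic and is less than $1$ near the outer circle. By the strong maximum principle, $\kappa<1$ throughout $\Omega$. Thus all of $\Omega$ is regular, contradicting $r_3<\rho_\infty<r_4$. ∎

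### D. Proof of Theorem III.3

Put $s(y)=\int(u+y)^{-1}d\nu(u)$ and $I(y)=\int|u+y|^{-2}d\nu(u)$. Then $\Phi(\nu)=s(y_\nu)-y_\nu$.

**Step 1: a change of variables.** For $\lambda\ne0,1$, define $\xi,q,y$ by

$$\lambda=\frac1{1-\varepsilon\xi},\qquad q=\frac{(1-\varepsilon^2\xi^2)\,\omega}\xi,\qquad \sqrt\alpha\,y=\xi+q.$$

For $h=\delta u$ we have

$$D_h+c\omega=\lambda^2\varepsilon^2\sqrt\alpha\,\xi\,(u+y),\qquad \varphi_h=\frac q{\sqrt\alpha\,(u+y)}.$$

So $\kappa=|q|^2I(y)$, and the equation in (7) reads $\omega=1-\sqrt\alpha\,q\,s(y)$. Eliminating $\omega$ and $q$ gives

$$(a_1-\xi)\,\xi=(1-\varepsilon^2\xi^2)\big(1-(a_1-\xi)a_2\big),\qquad a_1=\sqrt\alpha\,y,\quad a_2=\sqrt\alpha\,s(y).\tag{15}$$

At $(\varepsilon,a_1,a_2)=0$ this is $\xi^2=-1$. By the implicit function theorem, (15) has a unique root near $\mathrm i$ for small parameters. This root is analytic in the parameters and satisfies

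$$\xi=\frac{\mathrm i}{\sqrt{1-\varepsilon^2}}+\frac{a_1-a_2}2+o(|a_1|+|a_2|).$$

Now use $|\lambda|^{-2}=1-2\varepsilon\,\mathrm{Re}\,\xi+\varepsilon^2|\xi|^2$. Uniformly for bounded $y$ and $s(y)$, this root gives $|q|\to1$ and

$$1-|\lambda|^2=\varepsilon^2+\delta\,\mathrm{Re}\big(s(y)-y\big)+o(\delta).\tag{16}$$

**Step 2: the inequality "$\le$".** Let $y$ range over the real interval $[\sqrt{\nu_0}/2,\,2]$, which contains $y_\nu$. There $0<s(y)\le2/\sqrt{\nu_0}$. So (15) gives a continuous family of solutions $(\lambda,\omega)$ of the equation in (7), with non-zero denominators. We have $I\ge4$ at the left endpoint and $I\le1/4$ at the right one. Hence some $y$ in the interval gives $\kappa=1$.

The corresponding $\lambda$ is not regular. Indeed, suppose that $\tilde\omega$ satisfies (7) at $\lambda$, with $\tilde\kappa<1$. Divide the two equations by $\omega$ and $\tilde\omega$ respectively, and subtract. This gives

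$$(\omega-\tilde\omega)\Big(1-\alpha\int\varphi_h\tilde\varphi_h\,d\nu^\delta(h)\Big)=0.$$

The second factor is non-zero by Cauchy–Schwarz. So $\omega=\tilde\omega$, which contradicts $\kappa\neq\tilde\kappa$. Thus $\rho_\infty\ge|\lambda|$.

On the interval, $-I'\ge\nu_0/4$ and $|s'|\le4/\nu_0$. Since $I(y)=1+o(1)$, we get $y=y_\nu+o(1)$ and $s(y)-y=\Phi(\nu)+o(1)$. Now (16) gives "$\le$", with an error that depends on $\nu$ only through $\nu_0$. In particular, $\rho_\infty>1/2$ for small $(\alpha,\varepsilon)$.

**Step 3: the inequality "$\ge$".** We claim that some regular $\lambda$ with $|\lambda|>\rho_\infty$ satisfies

$$\kappa\ge1-\alpha\qquad\text{or}\qquad\sup_{h\in\mathrm{supp}\,\nu^\delta}|\varphi_h|\ge1/\alpha.\tag{17}$$

Suppose not. Take $\lambda_0$ of modulus $\rho_\infty$ in the closure of the non-regular set, and approach it from outside. A limit of the corresponding $\omega$'s solves (7) at $\lambda_0$, with $\kappa\le1-\alpha$ and $|D_h+c\omega|\ge\alpha|c\omega|>0$. The derivative of the equation with respect to $\omega$ is $(1-\alpha\int\varphi_h^2\,d\nu^\delta)/\omega\ne0$. So a neighbourhood of $\lambda_0$ is regular, a contradiction.

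Choose such a $\lambda$ for each term of an arbitrary sequence $(\alpha,\varepsilon)\to0$. We pass to subsequences freely. By (17), $\sup_h|\varphi_h|\to\infty$, so $\lambda\neq1$. Also $\omega\to1$, and

$$\varphi_{\delta u}=\frac{(1-\varepsilon^2\xi^2)\omega}{\xi^2+\sqrt\alpha\,u\xi+(1-\varepsilon^2\xi^2)\omega}.$$

It follows that $\xi^2+1=o(1+|\xi|^2)$. After conjugation if needed, $\xi\to\mathrm i$ and $|q|\to1$.

Consequently $I(y)\le1+o(1)$. By (17), either $I(y)\to1$ or $\mathrm{dist}(-y,\mathrm{supp}\,\nu)\to0$. In both cases $y$ and $s(y)$ are bounded, so (16) applies. Since $|\lambda|>\rho_\infty$, it remains to show that $\liminf\mathrm{Re}(s(y)-y)\ge\Phi(\nu)$.

Assume that $y\to y_*$ and that the measures $|u+y|^{-2}d\nu(u)$ converge weakly, with limiting mass $I_*\le1$. If $I_*<1$, then $-y_*\in\mathrm{supp}\,\nu$, and we add to the limit an atom of mass $1-I_*$ at $-y_*$. In either case we obtain a probability measure $\pi$, and

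$$\mathrm{Re}\big(s(y)-y\big)=\int\frac{u\,d\nu(u)}{|u+y|^2}-(1-I(y))\,\mathrm{Re}\,y\ \longrightarrow\ \int u\,d\pi.$$

We have $\mathrm{Re}\,y_*\le y_\nu$, since otherwise $I_*<1$ while $-y_*\notin\mathrm{supp}\,\nu$. So the function

$$l(u)=(u+y_\nu)^2-|u+y_*|^2$$

is affine and non-decreasing.

Let $d\pi_\nu=(u+y_\nu)^{-2}d\nu$, a probability measure with mean $\Phi(\nu)$. Away from $-y_*$ we have $d\pi=|u+y_*|^{-2}d\nu$, so $\pi-\pi_\nu$ has the sign of $l$ there. If $-y_*\in\mathrm{supp}\,\nu$, the same holds at that point: $l(-y_*)>0$, and $\nu$ has no atom there because $I(y)$ is bounded.

The measure $\pi-\pi_\nu$ has total mass zero. If $l$ is constant, it therefore vanishes. Otherwise $\int(u-u_0)\,d(\pi-\pi_\nu)\ge0$, where $u_0$ is the zero of $l$. In both cases $\int u\,d\pi\ge\Phi(\nu)$. ∎

### E. Proof of Theorem III.4

For $k\ge j$, the singular values of a standard Gaussian $k\times j$ matrix lie within $\sqrt j+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [16]. We use this with $t=\sqrt d/10$.

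Let $A_i=L|_{T_i}$, and let the columns of $V$ be an orthonormal basis of the range of $A_0$. Since $A_0$ and $A_1$ are independent, $A_1^*V$ is standard Gaussian, of size $\dim T_1\times\dim T_0$. With the stated probability:

- $0.74\sqrt n\le\|L\|\le1.26\sqrt n$;
- the singular values of $A$, and hence of $A_0$, lie within $1.1\sqrt d$ of $\sqrt m$;
- the least singular value of $A_1^*V$ is at least $0.13\sqrt d$.

Thus $\gamma_+\le3m/n\le3/16$, and Proposition II.1 gives 1).

If $\sigma\tau\|L\|^2\ge1/2$, we also have

$$\gamma_-\ge\frac m{7n}\ge\frac dn,\qquad\gamma_+-\gamma_-\le\frac{9\sqrt{md}}n,\qquad\beta\ge\frac{\sqrt{md}}{40n}.$$

The last bound uses $A_1^*A_0=(A_1^*V)(V^*A_0)$. Apply Theorem II.2 with $h_+=\sqrt{d/n}$ and $h_-=h_+/\chi$. It gives $h_*\ge\sqrt{d/n}/(C\chi)$, which proves 2). ∎

### F. Proof of Corollary IV.1

Convergence follows from Theorem III.2. Write $\tau=ta\delta$. The spectral measure of $\tau H$ is $\nu^\delta$, where $\nu$ has mass $1/p$ at $0$ and mass $1-1/p$ at $t$. Parametrize (8) by $py_\nu^2=1+w^2$, with $0<w<\sqrt{p-1}$. Then

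$$t=\sqrt{\frac{1+w^2}p}\Big(\frac{\sqrt{p-1}}w-1\Big),\qquad\Phi(\nu)=\frac{w(\sqrt{p-1}-w)}{\sqrt{p(1+w^2)}}.$$

The derivative of $\Phi$ with respect to $w$ has the sign of $\sqrt{p-1}-2w-w^3$. So its maximum is $\Phi_p$, attained at $t=t_p$.

The uniform part of Theorem III.3 bounds the supremum over all $\tau$ and $\varepsilon$ from above. Equation (9) at $t=t_p$ and $\varepsilon\sim\sqrt\mu$ gives the matching lower bound. For the $\ell_1$-norm, $1-\rho^2=\gamma_-\to\varepsilon^2(1-\sqrt\alpha)^2$. ∎

### G. Proof of Corollary IV.2

Write $x^\star=\mathrm{diag}(\Sigma,0)$. A tangent vector has the form

$$\Xi=\begin{bmatrix}S+K&E\\F&0\end{bmatrix},$$

with $S$ symmetric and $K$ skew. A curve of rank-$r$ matrices with velocity $\Xi$ is obtained from $x^\star+t\Xi$ by inserting the lower right block $t^2F(\Sigma+t(S+K))^{-1}E$.

Along this curve, the nuclear norm is the sum of the $r$ positive eigenvalues of the Hermitian dilation. Second-order perturbation theory gives its $t^2$ coefficient as

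$$\sum_{i,j}\frac{K_{ij}^2}{s_i+s_j}+\tfrac12\|\Sigma^{-1/2}E\|_F^2+\tfrac12\|F\Sigma^{-1/2}\|_F^2.$$

Since $x^\star$ is a critical point of $R+\langle L^*v^\star,\cdot\rangle$ on $\mathcal M$, the Hessian can be computed along any such curve. Hence

$$\langle\Xi,H\Xi\rangle=\sum_{i,j}\frac{2K_{ij}^2}{s_i+s_j}+\|\Sigma^{-1/2}E\|_F^2+\|F\Sigma^{-1/2}\|_F^2-2\langle Y_\perp,F\Sigma^{-1}E\rangle.$$

The last term is bounded in absolute value by $\|Y_\perp\|$ times the sum of the two preceding terms. So $\ker H$ is the space of symmetric blocks $S$, which does not depend on $L$. The non-zero eigenvalues of $H$ lie in $[(1-\|Y_\perp\|)/s_1,\ 2/s_r]$.

Finally, $rN\le d\le N^2/256$ gives $\dim\ker H=r(r+1)/2\le d/3$ and $d/n\ge r/N$. Theorem III.4 with $\bar h=2/s_r$ completes the proof. ∎
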